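# The Price of Polynomial Time in Combinatorial Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Combinatorial Ski Rental* (CSR), $m$ items are rented daily or bought in bundles at a submodular price, and purchases cannot be upgraded. Li et al. compute a strategy with the optimal competitive ratio $\alpha^*$ of a given instance, in exponential time. We determine how much of this optimality an efficient algorithm can keep. The answer is the integrality-gap curve $\Gamma$ of a new convex relaxation. For every fixed $\varepsilon>0$, one polynomial-time algorithm is $(\Gamma(\alpha^*)+\varepsilon)$-competitive on every instance. For every $\alpha>1$, guaranteeing $\Gamma(\alpha)-\varepsilon$ on all instances with $\alpha^*\le\alpha$ takes $2^{\Omega(m)}$ price queries, unconditionally. We show that $\Gamma(1+\varepsilon)=1+\tilde\Theta(\varepsilon)$ and $\Gamma(5/2)=e$. Thus no efficient algorithm beats plain doubling, even when a $5/2$-competitive strategy is promised to exist. We also characterize the consistency and robustness guarantees that efficient learning-augmented algorithms can attain.

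## 1 Introduction

Ski rental models the choice between a recurring cost and a one-time payment under an unknown horizon. Prices are known in advance, so one can ask for the best strategy for the prices at hand, which may be far better than the worst-case ratio. Li et al. [1] pursue this goal for CSR. Their algorithm SOAC optimizes over all partitions of the items into bundles, and they identify its exponential running time as a limitation. We ask what the best *efficient* algorithm is.

**Prior work.** With upgrades, CSR has an $e/(e-1)$-competitive algorithm [2]. Instance-optimal strategies can be computed or approximated efficiently for the additive multislope, multi-shop and power-down problems [3, 4, 5], whose options are listed explicitly. For non-additive multislope ski rental, the worst-case ratio is $e$ with randomization [3, 6] and $4$ without [7]. The deterministic ratio is also $4$ for single-phase multi-level aggregation, which has tree-structured bundle prices [8]. None of these results says whether the instance optimum of CSR can be approached efficiently.

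**Contributions.**

- We give a polynomial-time algorithm and a matching exponential query lower bound at every value of the optimal ratio (Theorem 1).
- We determine the resulting curve exactly for $\alpha\ge5/2$, and up to logarithmic factors near $\alpha=1$ (Theorem 2). In particular, the instance-optimal ratio has no polynomial-time approximation scheme.
- We prove the corresponding dichotomy for learning-augmented algorithms (Theorem 3).
- The same method gives an optimal value-oracle approximation algorithm for monotone submodular multiway partition with any fixed number of terminals (Corollary 2). Earlier bounds for that problem appear in [9].

**Algorithmic ideas and technical novelty.** The Lovász relaxation [10] divides each item fractionally among purchase times. We also require one submodular function that prices all the fragments consistently. We show that a solution of this stronger relaxation can always be turned into an integral solution that queries cannot find. The relaxation has exponential size and we do not solve it. Instead, we use it to compress an instance to a constant number of items.

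Hiding by replication comes from the symmetry-gap method [11, 12]. Our hiding functions are closest to those of Elmachtoub, Natura and Neuwohner [13], who also combine replication, convolution and a small penalty. Those constructions start from a symmetry group. Ours needs none, which is what lets it match an algorithm.

Matching a relaxation's gap by merging similar variables and solving the remainder exactly is an idea from constraint satisfaction [14, 15], where optimality rests on the Unique Games Conjecture. We also use round-or-cut [16], shifting [17], randomized doubling [18], thresholds above $1/2$ [10], and widely separated rents to enforce deadlines [6, 7, 8].

## 2 Problem Statement

### 2.1 The combinatorial ski rental problem

A *polymatroid function* is a monotone submodular set function that vanishes on $\emptyset$. An instance $\mathcal I=(\mathcal M,f,g)$ has $m$ items, a polymatroid purchase cost $f$ with $f(\mathcal M)>0$, and additive daily rents $g_i>0$. For a season of $T\in\mathbb N^+$ days,
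$$\mathrm{OPT}(T)=\min_{A\subseteq\mathcal M}\{f(A)+T\,g(\mathcal M\setminus A)\}.$$

### 2.2 Online formulation

Each day, an online strategy buys a possibly empty set $S$ at price $f(S)$ and rents every item it does not own. It is *$\beta$-competitive*, or *$\beta$-robust*, if $\mathbb E\,\mathrm{ALG}(T)\le\beta\,\mathrm{OPT}(T)$ for all $T$. Let $\alpha^*(\mathcal I)$ be the infimum of such $\beta$ over randomized strategies.

Given a prediction $y$, a strategy is *$\mu$-consistent* if $\mathbb E\,\mathrm{ALG}(y)\le\mu\,\mathrm{OPT}(y)$. It has *quality* $(\mu,\beta)$ if it is $\mu$-consistent and $\beta$-robust. Taking $\mu=\beta$ recovers the problem without predictions.

Algorithms access $f$ by value queries. Numbers are rational, and polynomial time means polynomial in $m$ and their bit length. Our lower bounds count all queries made before or during the season and allow unlimited computation.

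### 2.3 Deadline instances

A *labeling instance* consists of a polymatroid function $h$ on a finite set $N$ and nonempty lists $\Lambda_i\subseteq[K]$. A *labeling* chooses $\lambda(i)\in\Lambda_i$ for each item $i$. Its costs are
$$c_t=h(\lambda^{-1}(t)),\qquad C_k=c_1+\dots+c_k.$$
A *strategy* is a distribution over labelings, with costs taken in expectation. A *quotient* is obtained by merging items that have the same list.

A *deadline instance* has lists $\Lambda_i=[d(i)]$, and we call its labels *layers*. Put $U_k=\{i:d(i)\le k\}$ and $F_k=h(U_k)$, and assume $F_1>0$. The *ratio* of a cost vector is $\max_k C_k/F_k$. If a layer $k^*$ is marked, *quality* $(\mu,\beta)$ means ratio at most $\beta$ and $C_{k^*}\le\mu F_{k^*}$.

We use the following standard facts [19, 20].

- Submodular functions can be minimized in polynomial time.
- The Lovász extension $\hat h(u)=\int_0^\infty h(\{i:u_i\ge s\})\,ds$, for $u\ge0$, is monotone, convex and positively homogeneous, hence subadditive.
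- For any $u$, the greedy algorithm finds a linear function that is at most $\hat h$ and equals it at $u$.

If $r$ is a polymatroid function, $\varphi$ is a map into its ground set, and $w$ is a vector of weights in $[0,\infty]$, then
$$S\mapsto\min_A\{r(A)+w(S\setminus\varphi^{-1}(A))\}\tag{1}$$
is a polymatroid function. To check submodularity, take minimizers $A,A'$ for $S,S'$, and use $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$.

## 3 Competitive Algorithms

### 3.1 The split relaxation

Let $\Omega=\{(i,t):t\in\Lambda_i\}$ and let $\pi(i,t)=i$. Given probability vectors $x_i$ on $\Lambda_i$ and a set $Z\subseteq\Omega$, define $x[Z]\in[0,1]^N$ by $x[Z]_i=\sum_{t:(i,t)\in Z}x_{i,t}$.

**Definition 1 (Split).** A *split* consists of such vectors $x$ and a polymatroid function $\Phi$ on $\Omega$ satisfying

- **(S1)** $\Phi(\pi^{-1}(A))=h(A)$ for all $A\subseteq N$;
- **(S2)** $\Phi(Z)\ge\hat h(x[Z])$ for all $Z\subseteq\Omega$.

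Its costs are $c_t=\Phi(\Omega\cap(N\times\{t\}))$.

A labeling $\lambda$ gives a split with the same costs, namely $\Phi(Z)=h(\{i:(i,\lambda(i))\in Z\})$. Since $\hat h$ is convex, so does every strategy.

**Example 1.** Suppose items are sets of resources and $h$ is the size of the union. Then $\hat h(u)=\sum_v\max_{i\ni v}u_i$, and every $x$ extends to a split by
$$\Phi(Z)=\sum_v\min\Big\{1,\ \sum_t\max\{x_{i,t}:(i,t)\in Z,\ v\in i\}\Big\},$$
where empty maxima are $0$. Its costs are $c_t=\sum_v\max_{i\ni v}x_{i,t}$.

**Definition 2 (Gap curve).** For $\alpha\ge1$, let $\Gamma(\alpha)$ be the supremum of the best strategy's ratio, over all deadline instances that have a split of ratio at most $\alpha$.

### 3.2 The Compress-and-Solve algorithm

Fix a rational $\delta\in(0,1)$ and let $W=\lceil\delta^{-2}\rceil$. The *level* of day $T$ is $\lfloor\log_{1+\delta}(\mathrm{OPT}(T)/\mathrm{OPT}(1))\rfloor$. A *slot* is a maximal run of days of equal level. If a prediction is given, we also cut after day $y$. The last slot ends at $\infty$, where we take limits of costs. Group the levels into runs of $W$, with a uniformly random offset. The slots of one run form a *block*.

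Consider a block whose slots end at $\tau_1<\dots<\tau_K$, so $K\le W+1$, and put $\tau_0=0$. Its deadline instance has items $(i,k)\in\mathcal M\times[K]$, where $(i,k)$ has deadline $k$, and prices
$$h(S)=\min_{A\subseteq\mathcal M}\Big\{f(A)+\sum_{(i,k)\in S,\ i\notin A}(\tau_k-\tau_{k-1})g_i\Big\}.\tag{2}$$
This has the form (1). Moreover $F_k=\mathrm{OPT}(\tau_k)$ and $F_K\le(1+\delta)^WF_1$.

**Lemma 1 (Compression).** *Fix $K$ and a rational $\gamma\in(0,1)$. There is a polynomial-time procedure that takes a labeling instance and budgets $b_1,\dots,b_K$, and either fails or returns a quotient with $O_{K,\gamma}(1)$ items. If some strategy has $C_k\le b_k$ for all $k$, it returns a quotient that has a split with $C_k\le b_k+2K\gamma h(N)$ for all $k$.*

We choose $\gamma$ with $2(W+1)\gamma(1+\delta)^W\le\delta$, so that this error is at most $\delta F_1$.

**Algorithm 1: CAS (Compress-and-Solve).**

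1. Find the slots by binary search and draw the blocks.
2. For each block and each $a\in\{1+\delta,1+2\delta,\dots\}\cap[1,4]$, run Lemma 1 with budgets $aF_k$.
3. Find an optimal strategy for each returned quotient, by a linear program over all its labelings. Keep the best strategy for the block.
4. Sample a labeling $\lambda$ for each block. On the first day of its slot $t$, buy the unowned items of a set $A_t$ that attains (2) for $S=\lambda^{-1}(t)$.

There are polynomially many slots, and (2) is a submodular minimization. So CAS computes its schedule in polynomial time for fixed $\delta$.

### 3.3 Theoretical results for competitive algorithms

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) For some $\delta$ depending only on $\varepsilon$, CAS is $(\Gamma(\alpha^*(\mathcal I))+\varepsilon)$-competitive on every instance $\mathcal I$.*

*(b) For every $\alpha>1$ there is $c>0$ such that, for infinitely many $m$, no randomized algorithm making at most $2^{cm}$ queries is $(\Gamma(\alpha)-\varepsilon)$-competitive on all $m$-item instances with $\alpha^*\le\alpha$. This holds even for numbers with $O(\log m)$ bits.*

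**Theorem 2.** *The function $\Gamma$ is nondecreasing and uniformly continuous, and:*

*(a) $\Gamma(\alpha)=e$ for $\alpha\ge5/2$;*

*(b) $\Gamma(\alpha)\ge1+\frac23(e-1)(\alpha-1)$ for $1\le\alpha\le5/2$;*

*(c) $\Gamma(1+\varepsilon)\le1+O(\varepsilon\log^2(1/\varepsilon))$ for $0<\varepsilon\le1/2$.*

Since $\frac23(e-1)>1.14$, we have $\Gamma(\alpha)>\alpha$ throughout $(1,e)$. Taking $\alpha=5/2$ gives the following.

**Corollary 1.** *Any constant ratio below $e$ requires $2^{\Omega(m)}$ queries, even on instances with $\alpha^*\le5/2$. So does coming within any constant factor below $2e/5$ of $\alpha^*$.*

Theorem 1 rests on Lemma 1 and the next three lemmas. The lemmas are proved in Appendices A–D, and Theorem 2 is proved in Appendix E without using Theorem 1.

**Lemma 2 (Hiding).** *Suppose a marked deadline instance has a split of quality $(\mu,\beta)$ but no strategy of quality $(\mu',\beta')$. For every $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $m$. No algorithm making at most $2^{cm}$ queries has quality $(\mu',\beta')$ on all CSR inputs $(\mathcal I,y)$ that have $m$ items, $O(\log m)$-bit numbers, and a strategy of quality $(\mu+\varepsilon,\beta+\varepsilon)$.*

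**Lemma 3 (Localization).** *Mark the slot ending at $y$.*

*(a) If $(\mathcal I,y)$ admits quality $(\mu,\beta)$, then every block admits ratio $\beta$, and the marked block admits quality $(\mu,\beta)$.*

*(b) Suppose that, for every offset, the block strategies have ratio at most $\beta'$ and the marked one has quality $(\mu',\beta')$. Then Step 4 has quality $\big((1+\delta)(\mu'+\delta\beta'),\ (1+\delta)^2\beta'\big)$.*

Call $C_k/F_k-1$ the *excess* at layer $k$.

**Lemma 4 (Dilution).** *For every deadline instance $J$ and $\sigma>0$, there is a deadline instance $J_\sigma$ on the same layers with two properties. A split of $J$ gives a split of $J_\sigma$ with each excess divided by $1+\sigma$. A strategy for $J_\sigma$ gives one for $J$ with each excess multiplied by at most $1+\sigma$.*

**Proof of Theorem 1.** (a) By Lemma 3(a) and $\Gamma\le e$, each block admits ratio $\min\{\alpha^*,e\}$. Some value of $a$ exceeds this number by at most $\delta$. For that value, Lemma 1 returns a quotient with a split of ratio at most $\alpha^*+2\delta$. Step 3 therefore finds a strategy of ratio at most $\Gamma(\alpha^*+2\delta)$. By Lemma 3(b), CAS is $(1+\delta)^2\Gamma(\alpha^*+2\delta)$-competitive. Uniform continuity gives the claim.

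(b) Choose a deadline instance with a split of ratio at most $\alpha$ and with optimal ratio above $\Gamma(\alpha)-\varepsilon$. A small dilution makes the first inequality strict and preserves the second. Apply Lemma 2 with $\mu=\beta<\alpha$ and $\mu'=\beta'=\Gamma(\alpha)-\varepsilon$. ∎

Compression and hiding work for arbitrary lists. In *monotone submodular multiway partition*, $K$ terminals have the lists $\{1\},\dots,\{K\}$, all other items have the list $[K]$, and the goal is to minimize $C_K$. Let $G_K$ be the supremum, over instances with $h(N)>0$, of the best labeling's cost divided by the best split's cost. Appendix B also proves the following.

**Corollary 2.** *For fixed $K\ge2$ and $\varepsilon>0$, this problem has a polynomial-time $(G_K+\varepsilon)$-approximation, and a $(G_K-\varepsilon)$-approximation requires exponentially many queries.*

## 4 Learning-Augmented Algorithms

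For $1<\mu\le\beta$, let $\mathcal A(\mu,\beta)$ be the set of pairs $(\mu',\beta')$ such that every marked deadline instance with a split of quality $(\mu,\beta)$ has a strategy of quality $(\mu',\beta')$. This set describes exactly what can be guaranteed efficiently.

**Theorem 3.** *Fix rationals $1<\mu\le\beta$ and $1\le\mu'\le\beta'$, and consider the inputs $(\mathcal I,y)$ that admit quality $(\mu,\beta)$.*

*(a) If $(\mu',\beta')\in\mathcal A(\mu,\beta)$, then for every $\varepsilon>0$ a polynomial-time algorithm has quality $(\mu'+\varepsilon,\beta'+\varepsilon)$ on all these inputs.*

*(b) Otherwise, for some $\varepsilon>0$, this guarantee requires $2^{\Omega(m)}$ queries.*

**Proof.** (a) We first show $\Gamma(\beta)\le\beta'$. Take an instance with a split of ratio at most $\beta$. Append a marked last layer containing one new item, priced additively. If that item is expensive enough, the split extends to one of quality $(\mu,\beta)$. So a strategy of quality $(\mu',\beta')$ exists, and its restriction to the original instance has ratio at most $\beta'$.

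Run CAS on the unmarked blocks, obtaining ratio at most $\Gamma(\beta+2\delta)$. On the marked block, use the budget $\mu F_{k^*}$ at the marked layer and $\beta F_k$ elsewhere. The quotient has a split of quality $(\mu+\delta,\beta+\delta)$. Its dilution with $\sigma=\delta/(\mu-1)$ has a split of quality $(\mu,\beta)$, and hence a strategy of quality $(\mu',\beta')$. By Lemma 4, the quotient has a strategy of quality $((1+\sigma)\mu',(1+\sigma)\beta')$, which a linear program finds. Apply Lemma 3(b) and take $\delta$ small.

(b) Some instance has a split of quality $(\mu,\beta)$ and no strategy of quality $(\mu',\beta')$. By compactness, it has none of quality $(\mu'+2\varepsilon,\beta'+2\varepsilon)$ for some $\varepsilon>0$. A small dilution has a split of quality strictly below $(\mu,\beta)$ in both coordinates, and no strategy of quality $(\mu'+\varepsilon,\beta'+\varepsilon)$. Apply Lemma 2. ∎

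## 5 Conclusion

Exponential time is unavoidable for instance-optimal CSR in the value-oracle model, and the split relaxation measures the loss from working efficiently, with or without predictions. Two limitations remain. We have no closed form for $\Gamma$ on $(1,5/2)$, and we do not claim that $5/2$ is the first point where it reaches $e$. The running time of CAS also grows very quickly with $1/\varepsilon$, so a practical algorithm with comparable guarantees is still open.

# Appendix

## A Proof for Lemma 1

Let $X$ be the product of the probability simplices on the lists $\Lambda_i$. Write
$$\Phi_\gamma(Z)=(1-\gamma)\Phi(Z)+\gamma h(\pi(Z)).$$
Passing from $\Phi$ to $\Phi_\gamma$ preserves the polymatroid property and (S1), and raises each $c_t$ by at most $\gamma h(N)$.

**Proposition 1.** *If $x,\tilde x\in X$, $\tilde x\ge(1-\gamma)x$ and $\Phi(Z)\ge\hat h(x[Z])$, then $\Phi_\gamma(Z)\ge\hat h(\tilde x[Z])$.*

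*Proof.* Each $\tilde x_i-(1-\gamma)x_i$ is nonnegative with total mass $\gamma$. Hence $\tilde x[Z]\le(1-\gamma)x[Z]+\gamma\mathbf 1_{\pi(Z)}$. Apply monotonicity and convexity of $\hat h$. ∎

Assume some strategy meets the budgets, and let $(x^*,\Phi^*)$ be its split. By Proposition 1, every point of
$$X^\circ=(1-\gamma)x^*+\gamma X$$
forms a split with $\Phi^*_\gamma$. That split meets the relaxed budgets $b_k+K\gamma h(N)$. We give a test that, for any rational $x\in X$, either finds the required quotient or separates $x$ from $X^\circ$.

**The test.** Let $Q=\lceil K/\gamma\rceil$. Put two items in the same class if they have the same list and the same vector $(\lceil Qx_{i,t}\rceil)_t$. There are at most $2^K(Q+1)^K$ classes. A *cell* is a set $P\times\{t\}\subseteq\Omega$, where $P$ is a class. Below, $Z$ ranges over unions of cells.

Let $\mathcal P$ be the set of polymatroid functions on the cells that satisfy (S1) for the quotient and meet the relaxed budgets. This polytope has constantly many variables and constraints, and it contains the restriction of $\Phi^*_\gamma$. By linear programming, test whether some $\Phi\in\mathcal P$ satisfies
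$$\Phi(Z)\ge\hat h(x[Z])\quad\text{for every union of cells }Z.\tag{3}$$
The right side is evaluated on the original items.

**If the test succeeds,** let $\tilde x_i$ be the vector $(\lceil Qx_{i,t}\rceil)_t$ divided by its sum. That sum is at most $Q+K$, so $\tilde x\ge(1-\gamma)x$. Also, $\tilde x$ is constant on classes, and on such vectors $\hat h$ agrees with the Lovász extension of the quotient. By (3) and Proposition 1, $(\tilde x,\Phi_\gamma)$ is a split of the quotient. It has $C_k\le b_k+2K\gamma h(N)$, as required.

**If the test fails,** linear programming duality gives multipliers $\nu_Z\ge0$ with
$$\sum_Z\nu_Z\hat h(x[Z])>v:=\max_{\Phi\in\mathcal P}\sum_Z\nu_Z\Phi(Z).$$
Let $\ell_Z\le\hat h$ be the greedy linear function that is tight at $x[Z]$. Every $x'\in X^\circ$ satisfies
$$\sum_Z\nu_Z\ell_Z(x'[Z])\le\sum_Z\nu_Z\Phi_\gamma^*(Z)\le v,$$
whereas the left side exceeds $v$ at $x'=x$. This is a separating inequality, computed in polynomial time.

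**Termination.** Delete one coordinate from each simplex. Then $X$ lies in the unit cube and $X^\circ$ has volume at least $(\gamma/K)^{K|N|}$. Run the central-cut ellipsoid method [20, Theorem 3.2.1], using the constraints of $X$ for points outside $X$ and the test for points inside. If every queried point is separated, the method encloses $X^\circ$ in an ellipsoid of smaller volume in polynomial time, which is impossible. So the test succeeds within that time. Without the budget assumption, we report failure if the time runs out or $\mathcal P$ is empty. ∎

## B Proof for Lemma 2

### B.1 Hiding a split

Fix a split $(x,\Phi)$ of a labeling instance and $\gamma\in(0,1)$. Put $h'(A)=h(A)+\gamma|A|$ and $B=h'(N)$. Replace each item $i$ by $n$ copies $(i,j)$, and draw hidden labels $\lambda(i,j)\sim x_i$ independently.

**Proposition 2.** *There are polymatroid functions $h_\lambda\le h_0$ on $N\times[n]$, with $h_0$ independent of $\lambda$, such that:*

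*(a) $h_0(A\times[n])\le h'(A)$, and $h_0(S)\ge h(A)$ whenever $S$ contains at least $n/K$ copies of each item of $A$;*

*(b) $h_\lambda(\lambda^{-1}(t))\le c_t+\gamma(h(N)+|N|)$;*

*(c) for every fixed $S$, $\Pr[h_\lambda(S)\ne h_0(S)]\le K|N|e^{-c'n}$, where $c'>0$ is independent of $n$ and $S$.*

*Proof.* Put $\Psi(Z)=\Phi_\gamma(Z)+\gamma|\pi(Z)|$ and $\omega=KB/n$. Define
$$h_0(S)=\min_{A\subseteq N}\big\{h'(A)+\omega\,|\{(i,j)\in S:i\notin A\}|\big\},$$
$$h_\lambda(S)=\min_{Z\subseteq\Omega}\big\{\Psi(Z)+\omega\,|\{(i,j)\in S:(i,\lambda(i,j))\notin Z\}|\big\}.$$
Both have the form (1). By (S1), choosing $Z=\pi^{-1}(A)$ shows that $h_\lambda\le h_0$.

The first part of (a) is immediate. For the second, a minimizer either contains $A$ or pays at least $\omega n/K=B$. For (b), choose $Z=\Omega\cap(N\times\{t\})$.

For (c), let $s_i$ be $\omega$ times the number of copies of $i$ in $S$. Call $i$ *large* if $s_i>\gamma$. For large $i$, let $\tilde x_i$ be the empirical distribution of the labels of these copies. For other $i$, let $\tilde x_i=x_i$. A large item has at least $\gamma n/(KB)$ copies in $S$. By Chernoff's bound for each positive $x_{i,t}$, we have $\tilde x\ge(1-\gamma)x$ except with the stated probability.

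Assume this event. Proposition 1 gives $\Psi(Z)\ge\widehat{h'}(\tilde x[Z])$ for all $Z$. Take a minimizer $Z$ for $h_\lambda(S)$. If an item $i\in\pi(Z)$ is not large, deleting its pairs lowers $\Psi$ by at least $\gamma$ and raises the other term by at most $s_i\le\gamma$. So we may assume that $\pi(Z)$ contains only large items.

Let $A_\theta=\{i:\tilde x[Z]_i\ge\theta\}$, with $\theta$ uniform in $(0,1)$. Then
$$h_\lambda(S)=\Psi(Z)+\sum_is_i(1-\tilde x[Z]_i)\ge\mathbb E\Big[h'(A_\theta)+\sum_{i\notin A_\theta}s_i\Big]\ge h_0(S).\qquad∎$$

Fix an algorithm's random bits. Its queries and purchases against $h_0$ are then independent of $\lambda$. A union bound over these sets gives the following.

**(★)** If the algorithm makes at most $e^{c'n/2}$ queries, then with probability $1-o(1)$ its runs on $h_0$ and $h_\lambda$ coincide, including the prices paid.

### B.2 Preparing the instance

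By compactness, there is $\xi>0$ such that the instance in Lemma 2 has no strategy of quality $(\mu'+2\xi,\beta'+2\xi)$.

*Rational data.* Proposition 1 lets us make $x$ rational at arbitrarily small cost. For fixed rational $x$, the conditions on $(h,\Phi)$ are linear with rational coefficients, so their rational solutions are dense. We may thus assume rational data, a split of quality $(\mu+\varepsilon/3,\beta+\varepsilon/3)$, and no strategy of quality $(\mu'+\xi,\beta'+\xi)$.

*Small steps.* Take $R$ disjoint copies of the instance, each scaled by $1/R$, with prices adding across copies. Keep layer $1$, and replace each layer $k\ge2$ by $(k,1),\dots,(k,R)$. Copy $r$ uses $(k,r)$ in place of $k$, both as a deadline and in its split. Unused pairs have zero mass and are ignored by $\Phi$. Identify $(1,R)$ with $1$, and mark $(k^*,R)$.

At layer $(k,r)$, the values of $F$ and $C$ are the same convex combination of their old values at $k-1$ and $k$. So the split keeps its quality. Conversely, a strategy for the new instance yields one of the same quality for the old instance: choose a uniformly random copy, merge the labels $(k,\cdot)$, and use subadditivity.

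Taking $R$ large and renaming, we may therefore assume
$$(\beta+\varepsilon/3)F_k\le(\beta+2\varepsilon/3)F_{k-1}\quad\text{for all }k\ge2.\tag{4}$$
This instance is now fixed. We next choose a small rational $\gamma$ and then let $n\to\infty$.

### B.3 The ski rental instances

Let $\mathcal M=N\times[n]$, $m=|N|n$ and $f=h_\lambda$. Put $T_0=0$, $T_k=m^{2(k-1)}$ and $y=T_{k^*}$. Each copy of $i$ has rent $KB/T_{d(i)}$. All numbers have $O(\log m)$ bits.

Renting one copy of an item in $U_k$ for $T_k$ days costs at least $KB$. Renting all copies of items outside $U_k$ for that long costs at most $KB/m$. Hence
$$\mathrm{OPT}(T_k)\le F_k+\gamma|N|+KB/m.$$
Let $G$ be the event that $h_\lambda$ and $h_0$ agree on all the sets $U_k\times[n]$. It has probability $1-o(1)$. On $G$, Proposition 2(a) gives $\mathrm{OPT}(T_k)\ge F_k$.

*A good strategy exists on $G$.* Buy $\lambda^{-1}(t)$ on day $T_{t-1}+1$. The total rent is at most $KB/m$, so the cost through day $T_k$ is at most $C_k+O(\gamma)+o(1)$. Nothing is paid after day $T_K$. We have $\mathrm{OPT}(1)\ge F_1$ and $\mathrm{OPT}(y)\ge F_{k^*}$, and $\mathrm{OPT}(T)\ge F_{k-1}$ for $k\ge2$ and $T>T_{k-1}$. By (4), this strategy has quality $(\mu+\varepsilon,\beta+\varepsilon)$.

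*Few queries cannot find one.* Suppose an algorithm with at most $e^{c'n/2}$ queries has quality $(\mu',\beta')$ whenever $G$ holds. Run it on $h_0$. Label each copy of $i$ by the least $k\le d(i)$ such that the copy is bought by day $T_k$, or by $d(i)$ if there is no such $k$.

Under $h_0$, this labeling costs at most $KB$ through layer $k$. It also costs at most $\mathrm{ALG}(T_k)$. Indeed, if a copy of some $i\in U_k$ is not bought by day $T_{d(i)}$, its rent alone is at least $KB$. Otherwise subadditivity applies.

Now give each original item the most common label among its copies. By Proposition 2(a), this does not increase the cost of any label. We obtain a strategy for the deadline instance. By (★) and the bound $KB$, its expected cost through layer $k$ is at most
$$\mathbb E\big[\mathbf 1_G\,\mathrm{ALG}_{h_\lambda}(T_k)\big]+o(1)\le\beta'(F_k+\gamma|N|)+o(1).$$
At layer $k^*$, the same holds with $\mu'$. For small $\gamma$ and large $n$, this strategy has quality $(\mu'+\xi,\beta'+\xi)$, a contradiction. Since $m=|N|n$, Lemma 2 follows. ∎

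### B.4 Proof of Corollary 2

Every labeling and every split satisfies $h(N)\le C_K\le Kh(N)$. Run Lemma 1 with all budgets equal to $b$, for each $b$ on a grid of spacing $\gamma h(N)$ covering this range. Each quotient is a multiway partition instance, which we solve exactly. The best answer is within a factor $G_K(1+(2K+1)\gamma)$ of optimal.

For the lower bound, apply Proposition 2 to an instance and split with gap above $G_K-\varepsilon$, and merge the copies of each terminal. The hidden labeling costs at most the split's cost plus $O(\gamma)$. Under $h_0$, every labeling costs at least the original optimum, by taking most common labels. By (★), the same bound holds for the algorithm's output under $h_\lambda$ with probability $1-o(1)$. Take $\gamma$ small. ∎

## C Proof for Lemma 3

(a) Fix a schedule and a block. Let $p(i)$ be the first $k$ such that $i$ is bought by day $\tau_k$, or $\infty$ if there is none. Label $(i,k)$ by $\min\{k,p(i)\}$. Choosing $A=p^{-1}(t)$ in (2) gives
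$$c_t\le f(p^{-1}(t))+(\tau_t-\tau_{t-1})\,g(\{i:p(i)>t\}).$$
This is at most what the schedule spends during $(\tau_{t-1},\tau_t]$. So $C_k\le\mathrm{ALG}(\tau_k)$, and we take expectations.

(b) Suppose $i$ is rented in slot $k$ of a block, and let $t=\lambda(i,k)\le k$. Then $i\notin A_t$, so this rent is included in $c_t$, as is $f(A_t)$. Hence the first $k$ slots of the block cost at most $C_k$.

Fix a day $T$. Its own block contributes at most $(1+\delta)\beta'\,\mathrm{OPT}(T)$ in expectation, with $\mu'$ in place of $\beta'$ if $T=y$. The position $u$ of its level within the block is uniform on $\{0,\dots,W-1\}$. The earlier blocks end with $\mathrm{OPT}$ at most $(1+\delta)^{-u-rW}\mathrm{OPT}(T)$, for $r=0,1,\dots$. Together they contribute at most
$$\frac{\beta'}W\sum_{v\ge0}(1+\delta)^{-v}\,\mathrm{OPT}(T)\le\beta'\delta(1+\delta)\,\mathrm{OPT}(T).\qquad∎$$

## D Proof for Lemma 4

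For each $k$, add an item with deadline $k$ and additive price $\sigma(F_k-F_{k-1})$, where $F_0=0$. This multiplies $F_k$ by $1+\sigma$. Giving each new item its deadline as label extends any split and adds exactly $\sigma F_k$ to $C_k$. In any labeling, the new items contribute at least $\sigma F_k$ to $C_k$. Both claims follow. ∎

## E Proof for Theorem 2

Monotonicity is immediate. Lemma 4 shows that $(\Gamma(\alpha)-1)/(\alpha-1)$ is nonincreasing. This gives continuity on $(1,\infty)$ and shows that (a) implies (b). Part (c) gives continuity at $1$, and (a) then makes the continuity uniform. It remains to prove (a) and (c).

### E.1 The upper bound $e$

This is randomized doubling [18]. Take bids $e^{j+u}$ for $j\in\mathbb Z$, with $u$ uniform in $[0,1)$. Group the layers $k$ by the least bid that is at least $F_k$. Label each item by the first layer in its deadline's group. Each group costs at most its bid. The bid of layer $k$ has expectation $(e-1)F_k$, and the bids up to it sum to $e/(e-1)$ times that bid. So $\mathbb E\,C_k\le eF_k$.

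### E.2 The lower bound $\Gamma(5/2)\ge e$

Let the resources and the layers both be $[n]$. For integers $1\le a\le b$, put
$$D(a,b)=b\exp\big((1-a/b)/e\big).$$
The items are the intervals $[a,b]$ with $\lceil D(a,b)\rceil\le n$, and this number is the item's deadline. Let $h$ be the size of the union. Since $D(a,b)\ge b=D(b,b)$, we have $F_k=k$.

**A split of ratio below $5/2$.** Let $1/\kappa=\ln\frac52+\frac3{5e}$. Give the item $i=[a,b]$ the density
$$\frac\kappa s\,\mathbf 1[2b/5\le s\le D(a,b)]+\frac\kappa{eb}\,\mathbf 1[2b/5\le s\le a].$$
Its mass is $\kappa\big(\ln\frac52+\frac1e(1-\frac ab)+\frac1e(\frac ab-\frac25)^+\big)\ge1$. Scale it down to mass $1$, and let $x_{i,t}$ be the mass of $(t-1,t]$. For every $v\in[a,b]$, this density is at most
$$p_v(s)=\frac\kappa s\,\mathbf 1[s\ge2v/5]+\frac\kappa{ev}\,\mathbf 1[2v/5\le s\le v].$$
Moreover, $\int_0^kp_v=\int_0^{k/v}p_1$ is nonincreasing in $v$. The split of Example 1 therefore has
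$$C_k\le\sum_{v\ge1}\int_0^kp_v(s)\,ds\le\int_0^k\!\!\int_0^\infty p_v(s)\,dv\,ds=\kappa\Big(\frac52+\frac{\ln(5/2)}e\Big)k<2.496\,k.$$

**Every strategy has ratio at least $e-o(1)$.** Fix a labeling. Divide the union of the items labeled $t$ into maximal intervals, called *pieces* of time $t$. A piece $P$ of time $t$ has *charge* $|P|/t$, so the total charge is $\sum_tc_t/t$. Each item lies in a piece whose time is at most the item's deadline.

Fix $b\le n/2$, so that every $[a,b]$ is an item. Let $P_1$ be the piece of the item $[b,b]$. Given $P_j=[a_j,b_j]$ with $a_j>1$, let $P_{j+1}$ be the piece of the item $[a_j-1,b]$. This gives distinct pieces $P_1,\dots,P_r$ with $a_r=1$. Put
$$\eta_0=0,\qquad\eta_j=\frac{b-a_j+1}b\in(0,1],\qquad u_j=\exp(-\eta_{j-1}/e)\in[1-\eta_{j-1},1].$$
Then $P_j$ has size $b\eta_j+b_j-b$ and time at most $\lceil b/u_j\rceil\le(b+1)/u_j$.

Let $b'=b_s$ be the largest right endpoint among these pieces. We claim that
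$$\sum_{j<s}\eta_ju_j\ge\eta_{s-1}=e\ln(1/u_s),\qquad\sum_{j\ge s}\eta_ju_j\ge u_s.$$
The first follows by induction from $\eta_{j-1}+\eta_ju_j\ge\eta_{j-1}+\eta_j(1-\eta_{j-1})\ge\eta_j$. The second follows by downward induction from $\eta_r=1$ and $\eta_ju_j+u_{j+1}\ge\eta_ju_j+1-\eta_j\ge u_j$.

Using $b'\ge\frac b{b+1}(b'+1)$ and $z\ge e\ln z$, these pieces have total charge at least
$$\frac b{b+1}\Big(e\ln\frac1{u_s}+\frac{u_sb'}b\Big)\ge\Big(\frac b{b+1}\Big)^2e\ln\frac{b'+1}b.$$

Start at $b=\lceil\ln n\rceil$, and repeat with $b'+1$ in place of $b$ until $b>n/2$. A round uses only pieces with right endpoint in $[b,b']$, so no piece is used twice. The logarithms telescope, giving $\sum_tc_t/t\ge(e-o(1))\ln n$ for every labeling.

On the other hand, a strategy of ratio $\rho$ has expected costs satisfying
$$\sum_t\frac{c_t}t=\sum_{k<n}\frac{C_k}{k(k+1)}+\frac{C_n}n\le\rho(1+\ln n).$$
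Hence $\rho\ge e-o(1)$, which proves (a).

### E.3 The upper bound near $1$

Let a split satisfy $C_k\le(1+\varepsilon)F_k$, and put $L=\lceil\log_2(1/\varepsilon)\rceil$. For an interval $I$ of layers, let $x(I)\in[0,1]^N$ be the vector of masses on $I$. Write $X_k=x([k])$, so $X_k=1$ on $U_k$. By (S2) and subadditivity, $\hat h(x(I))\le\sum_{t\in I}c_t$. We abbreviate $\{i:u_i\ge s\}$ to $\{u\ge s\}$.

**Step 1: Items with mass on both sides of a layer are cheap.** Write $h=h_t^++h_t^-$, where $h_t^+(S)=h(S\cup U_t)-F_t$. Then $h_t^+$ is a polymatroid function, and $h_t^-$ is nonnegative and monotone. The Lovász extension of $h_t^+$ at $X_t$ is at most $C_t-F_t$. So for $0<a\le1$,
$$h_t^+(\{X_t\ge a\})\le\varepsilon F_t/a.\tag{5}$$

Let $t\le r$, and let $S$ be a random set whose marginals on $U_r$ equal $X_r-X_t$. Adding $X_t$ to these marginals gives at least $\mathbf 1_{U_r}$. Convexity and subadditivity give $\mathbb E\,h_t^+(S)+C_t-F_t\ge F_r-F_t$, that is,
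$$\mathbb E\,h_t^-(S)\le\mathbb E\,h(S)+C_t-F_r.\tag{6}$$
For a uniformly random level set of $X_r-X_t$, the right side is at most $\varepsilon F_r$. Hence $h_t^-(\{X_r-X_t\ge a\})\le\varepsilon F_r/a$. Combining this with (5) and $h(\{X_t\ge a\})\le C_t/a$ gives
$$h(Y_{t,r})\le\frac2a\min\{\varepsilon F_r,F_t\},\qquad Y_{t,r}:=\{X_t\ge a\}\cap\{X_r-X_t\ge a\}.\tag{7}$$

**Step 2: The strategy.** For each integer $j\ge0$, the layers with $F_k/F_1\in[2^j,2^{j+1})$ form a *root*. Halving this numerical range $L$ times gives a binary tree whose nodes are intervals of layers, possibly empty. Within a leaf, $F$ varies by a factor of at most $1+\varepsilon$.

Draw $\theta$ uniformly from $(1/2,1)$ and set $a=(1-\theta)/2$. For a family $\mathcal F$ of disjoint nodes under a root with last layer $b$, define
$$w_{\mathcal F}=\sum_{I\in\mathcal F}\big(x(I)-\tfrac12\big)^+,\qquad O_{\mathcal F}=\{X_b-w_{\mathcal F}>\tfrac32-\theta\}.$$
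In each coordinate, at most one term of $w_{\mathcal F}$ is positive.

Let $V_I=\{x(I)\ge\theta\}$. For a leaf $I$, put $B_I=V_I$. For an internal node, put $B_I=V_I\cap O_{\mathcal F}$, where $\mathcal F$ consists of its two children. Adding nodes disjoint from $I$ to $\mathcal F$ does not change $B_I$.

Buy $B_I$ at the first layer of $I$. At the first layer of each root, with last layer $r$, also buy its *leftovers*: the items of $U_r$ that lie in no $B_I$. Label each item by its first purchase. Items of $B_I$ have positive mass on $I$, so all deadlines are met. The labeling costs no more than these purchases.

**Step 3: The cost of a subtree.** We have $\hat h(u)=\hat h((u-\frac12)^+)+\hat h(\min\{u,\frac12\})$. Applying this to each $x(I)$ and using subadditivity gives
$$\sum_{I\in\mathcal F}\hat h\big((x(I)-\tfrac12)^+\big)+\hat h(X_b-w_{\mathcal F})\le C_b.\tag{8}$$
The first sum equals $\frac12\mathbb E\sum_Ih(V_I)$. The level sets of $X_b-w_{\mathcal F}$ below $1/2$ contain $U_b$, and those above $1/2$ are the sets $O_{\mathcal F}$. Hence
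$$\mathbb E\Big[\sum_{I\in\mathcal F}h(V_I)+h(O_{\mathcal F})-F_b\Big]\le2\varepsilon F_b.\tag{9}$$

Let $\mathcal F,\mathcal F'$ be consecutive generations in the subtree of a node $J$. The set $O_{\mathcal F'}$ and the sets $V_I$ with $I\in\mathcal F$ together cover $U_b$. By submodularity,
$$\sum_{I\in\mathcal F}\big(h(V_I)-h(B_I)\big)\ge\sum_{I\in\mathcal F}\big(h(V_I\cup O_{\mathcal F'})-h(O_{\mathcal F'})\big)\ge F_b-h(O_{\mathcal F'}).$$
Sum over the generations and apply (9) to each generation below $J$. Since $h(V_J)$ is nonincreasing in $\theta$, we have $\mathbb E\,h(V_J)\le\hat h(x(J))$. Therefore
$$\mathbb E\sum_{I\text{ in the subtree of }J}h(B_I)\le\sum_{t\in J}c_t+2L\varepsilon F_b.\tag{10}$$

**Step 4: The cost of one internal node.** An item of $B_I$ has mass at least $\theta/2\ge a$ in its heavier child, and mass more than $2a$ elsewhere in $[b]$. So it lies in $Y_{t,b}$ for one of the three boundaries $t$ of the children. Also $h(B_I)\le h(\{X_b\ge1/2\})\le2C_b$. For $z\ge\varepsilon$, we have $\mathbb E\min\{1,z/a\}=O(zL)$. Thus (7) gives $\mathbb E\,h(B_I)=O(\varepsilon LF_b)$.

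**Step 5: The cost of leftovers.** Fix the last layer $r$ of a root. Summing over the last layers $b\le r$ of roots,
$$\sum_b\min\{\varepsilon F_r,F_b\}=O(\varepsilon LF_r).\tag{11}$$

First consider leftovers with mass below $\theta$ in every root. For such an item, the first root end $b$ with $X_b\ge a$ has $X_b<a+\theta=1-a$. So the item lies in $Y_{b,r}$. By (7) and (11), these items cost $O(F_r\min\{1,\varepsilon L/a\})$, which has expectation $O(\varepsilon L^2F_r)$.

Every other leftover has mass at least $\theta$ in a root ending at some $b\le r$. It lies in no leaf's set $V_I$, so there is a first generation $\mathcal F$ of that tree in which no node has mass at least $\theta$. Being a leftover, it is not in $O_{\mathcal F}$. Put $w=w_{\mathcal F}$ and $u=X_r-X_b$. The item then lies in $\{X_b\ge1/2\}\cap S(\theta-1/2)$, where
$$S(s)=U_r\cap\{w<s\le w+u\}.$$

Let $s$ be uniform in $(0,1)$. Then $S(s)$ has marginals $u$ on $U_r$. It is contained in both $\{w+u\ge s\}$ and $\{X_r-w>1-s\}$, and these two sets cover $U_r$. By (8), $\hat h(w)+\hat h(X_b-w)\le C_b$. So submodularity gives
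$$\mathbb E\,h(S(s))\le\hat h(w+u)+\hat h(X_b-w+u)-F_r\le2C_r-C_b-F_r.$$
By (6), $\mathbb E\,h_b^-(S(s))\le2\varepsilon F_r$. Restricting $s$ to $(0,1/2)$ at most doubles this bound.

With (5), the leftovers associated with $(b,\mathcal F)$ cost at most $6\varepsilon F_r$ in expectation. They also cost at most $2C_b$. There are $L$ choices of $\mathcal F$ for each $b$, so (11) bounds the total by $O(\varepsilon L^2F_r)$.

**Step 6: Summation.** Fix a layer $k$, and let $k'$ be the last layer of its leaf. The nodes that start by layer $k$ are:

- the nodes of all earlier trees;
- the nodes of at most $L+1$ subtrees of the current tree, whose top nodes together with the earlier roots partition $[k']$;
- at most $L$ proper ancestors of the leaf.

Apply (10) to the first two groups, Step 4 to the third, and Step 5 to the leftovers. The values $F_b$ at the ends of the roots involved sum to $O(F_k)$. So the expected cost through layer $k$ is at most
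$$C_{k'}+O(\varepsilon L^2F_k)\le\big((1+\varepsilon)^2+O(\varepsilon L^2)\big)F_k.$$
This proves (c) and completes the proof of Theorem 2. ∎
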